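# Optimal Runtime Exponents for the Exact Loss Probability of Finite LCFS Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored Markov-modulated fluid queues yield the loss probability of the preemptive MMAP[L]/PH[L]/1/N/LCFS queue in a time that is linear in the capacity $N$ and cubic in the number $M$ of arrival phases. The number of rates in the input does not grow with $N$, and the output is a single number. One may therefore hope for the logarithmic dependence on $N$ that is known for finite Quasi-Birth-Death chains.

We rule this out, unconditionally, for exact algorithms built from arithmetic operations and comparisons. With two exponential job types of distinct means, and $N$ at least a constant times $\log M$, every such algorithm needs $\Omega(NM^{2-\varepsilon}+M^{\omega-\varepsilon})$ operations, where $\omega$ is the exponent of matrix multiplication. As $O(NM^{\omega+\varepsilon})$ operations suffice, **the optimal exponents of $N$ and $M$ are $1$ and $\omega$**. For fixed phase-type job sizes and fixed $M\ge 2$, linear time is needed unless all types share one exponential distribution. For algorithms that only separate a loss of 1% from a loss of 99%, we obtain the same lower bounds on the exponents conditionally. These follow by reductions from satisfiability and clique detection that use four or more exponential job types with widely separated means.

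## 1 Introduction

Matrix analytic methods make large Markov chains tractable by exploiting their repetitive structure [13]. For a finite buffer the gain can be exponential. The loss probability of a homogeneous Quasi-Birth-Death (QBD) chain with $N$ levels takes only $O(\log N)$ matrix operations, for instance by folding [22].

Preemptive Last-Come-First-Served (LCFS) queues with several job types are harder, because the state must record every interrupted job. He and Alfa analyzed the infinite-buffer queue [9] and gave an elimination algorithm for a discrete-time queue with a finite buffer [10]. Van Houdt [21] introduced colored Markov-modulated fluid queues (MMFQs), which have since been extended to Brownian motion [4]. By giving each buffer position its own color, he solved the MMAP[L]/PH[L]/1/N/LCFS queue in $O(NM^3M_s^3)$ time. Here $M$ is the number of arrival phases and $M_s$ the total number of service phases. The algorithm applies the same map once per color, which invites the question whether some doubling scheme could skip most colors.

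In this paper we show that **no exact method can avoid the linear dependence on $N$**, and we determine the best exponent of $M$. We know of no earlier lower bound for this problem beyond the size of its input.

* For two exponential job types with distinct means, as in the numerical examples of [21], exact computation takes $\Omega(NM^{2-\varepsilon}+(M/\log M)^{\omega})$ arithmetic operations once $N$ exceeds a constant times $\log M$. The upper bound is $O(NM^{\omega+\varepsilon})$.
* For any fixed phase-type job sizes, exact computation takes at least $N$ operations already for $M=2$ and load one. The only exception is a common exponential distribution, where $O(\log N)$ matrix operations suffice.
* Under the Strong Exponential Time Hypothesis (SETH) and a standard hypothesis on clique detection, rough approximation does not lower the exponents either. Here the number of job types is a constant that is at least four, and their means are part of the input.

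The main step is to show that the loss probability, viewed as a rational function of the rates, can run an arbitrary loop of matrix sums and products. We combine this with classical tools of algebraic complexity [5, 7, 18, 19]. We also use the known fact that one matrix product contains almost quadratically many independent scalar products [16, 20].

The closest lower bounds that we know of concern parsing and pushdown systems [1, 2, 3, 12]. From this literature we borrow the idea of storing a clique on a stack and checking it later. The encoding of assignments by residues goes back to [17]. Those reductions do not apply directly, since a pushdown automaton reads its stack, whereas an arrival process never observes the queue.

Section 2 describes the queue and the upper bound. Section 3 states the main results, and Section 4 treats two special cases. The proofs of the main theorems occupy Sections 5 and 6, and Section 7 concludes.

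## 2 The MMAP[L]/PH[L]/1/N/LCFS queue

The queue has one server and room for $N$ jobs, including the one in service. An arrival that finds $N$ jobs is lost. Any other arrival interrupts the job in service, which later resumes, so the jobs form a stack. We write $e$ for a column of ones.

* Arrivals are governed by $M\times M$ matrices $D_0,\ldots,D_L$. For $\ell\geq1$, the matrix $D_\ell$ holds the rates of the phase transitions that bring a type-$\ell$ job, and $D_0$ covers those that bring none. We assume that $D_*=D_1+\cdots+D_L$ is nonzero and that the generator $D=D_0+D_*$ is irreducible. Let $\theta$ be its stationary vector and put $d=D_*e$.
* Job sizes are independent. A type-$\ell$ size has the phase-type (PH) survival function $\bar F_\ell(x)=\beta_\ell e^{V_\ell x}e$, with $\beta_\ell e=1$. The orders of the matrices $V_\ell$ add up to $M_s$. We use the rational functions
$$h_\ell(s)=\int_0^\infty e^{-sx}\bar F_\ell(x)\,dx=\beta_\ell(sI-V_\ell)^{-1}e .$$

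Let the row vector $v_c$ hold the stationary probabilities of having $c$ jobs, split by arrival phase. The **loss probability** is $P=v_Nd/\theta d$.

The next lemma is the backward recursion over the colors of [21, Section 7.1], with the service phases eliminated. We derive it directly.

**Lemma 1.** *Define*
$$Q_0=D,\qquad R_n=\sum_{\ell=1}^L D_\ell\, h_\ell(-Q_n),\qquad Q_{n+1}=D+R_nQ_n. \tag{1}$$
*Then $Q_N$ is an irreducible generator, $v_0Q_N=0$, and $v_c=v_{c-1}R_{N-c}$ for $1\le c\le N$.*

*Proof.* Take a job with $n$ free places above it, and observe the phase only while this job is served. We claim that the observed process has generator $Q_n$, whatever the size of the job. For $n=0$ all arrivals are lost and the generator is $D$.

With $n+1$ free places, an arriving job of size $x$ causes an interruption during which the phase changes according to $e^{Q_nx}$. Averaging over a type-$\ell$ size gives the stochastic matrix $I+h_\ell(-Q_n)Q_n$. Hence the generator is
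$$D_0+\sum_{\ell}D_\ell\bigl(I+h_\ell(-Q_n)Q_n\bigr)=Q_{n+1}.$$
These stochastic matrices have a positive diagonal, so irreducibility is inherited from $D$.

In the same way $Q_N$ governs the phase during idle periods, which gives $v_0Q_N=0$. Finally, type-$\ell$ jobs enter position $c$ with rate vector $v_{c-1}D_\ell$. Their mean time in service, split by phase, is $\int_0^\infty \bar F_\ell(x)e^{Q_{N-c}x}dx=h_\ell(-Q_{N-c})$. Little's law yields $v_c=v_{c-1}R_{N-c}$. ∎

**Proposition 1.** *For every $\varepsilon>0$, the queue length distribution and $P$ can be computed exactly with $O(M_s^3+NM_sM^{\omega+\varepsilon})$ operations.*

*Proof.* Write each $h_\ell$ as a polynomial divided by $\det(sI-V_\ell)$, at a total cost of $O(M_s^3)$. By Horner's rule, one step of (1) then takes $O(M_s)$ products and inversions of $M\times M$ matrices. ∎

We also need a closed expression for $P$. Set $\Pi_0=\Sigma_0=I$, $\Pi_{n+1}=R_n\Pi_n$ and $\Sigma_{n+1}=I+R_n\Sigma_n$. Lemma 1 gives $v_N=v_0\Pi_N$ and $\theta=\sum_c v_c=v_0\Sigma_N$. Therefore
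$$P=\frac{\theta\,\Sigma_N^{-1}\,\Pi_N\,d}{\theta d} \tag{2}$$
whenever $\Sigma_N$ is invertible. This holds generically, because $\Sigma_N=I$ when $D_1=\cdots=D_L=0$. Thus $P$ is a rational function on the linear space $\mathcal V=\{(D_0,\ldots,D_L): De=0\}$.

## 3 Lower bounds for the loss probability

Fix the job size distributions. An **exact algorithm** receives the entries of $D_0,\ldots,D_L$ and returns $P$ after a bounded number of operations $+,-,\times,\div$ and comparisons. It may use arbitrary real constants, and it may be designed separately for each $N$ and $M$.

**Theorem 1.** *Let $L=2$ and let the job sizes be exponential with fixed rates $\mu_1\ne\mu_2$. For every $\varepsilon>0$ there are constants $c,c'>0$ such that, for $M\ge c'$ and $N\ge c'\log M$, every exact algorithm performs at least*
$$c\left(NM^{2-\varepsilon}+(M/\log M)^{\omega}\right)$$
*multiplications and divisions on some input.*

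*Proof.* See Section 5. ∎

**Corollary 1.** *In the setting of Theorem 1, an exact algorithm that uses $O(N^aM^b)$ operations for all $N$ and $M$ has $a\ge1$ and $b\ge\omega$. Conversely, $a=1$ is attained together with any $b>\omega$.*

*Proof.* First fix a large $M$ and let $N$ grow. Then take $N=\lceil c'\log M\rceil$ and let $M$ grow. The converse is Proposition 1. ∎

**Remark 1.** Theorem 1 also excludes bounds such as $O(NM+M^{100})$, in which expensive preprocessing makes each color cheap. By Proposition 1, raising the exponent in the term $NM^{2-\varepsilon}$ above $2$ would prove $\omega>2$. With the bound $\omega\le 9/4$ of the recent preprint [15], the remaining gap is at most a factor $M^{1/4+o(1)}$.

In practice a few digits of $P$ are enough, so we also consider a much weaker task. An instance of the **gap problem** is a queue with exponential job sizes, rational rates and load at most $0.01$. It is promised that $P\le0.01$ or $P\ge0.99$, and the task is to decide which holds. The service rates are now part of the input.

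**Theorem 2.**

*(a) Suppose that the gap problem with $L=4$ can be solved in time $O(N^{1-\varepsilon}M^b)$ for some $0<\varepsilon<1$ and some $b$. Then, for every $w$, satisfiability of $w$-CNF formulas with $n$ variables can be decided in time $O(2^{(1-\varepsilon/2)n})$. In other words, SETH [11] fails.*

*(b) Fix integers $k\ge0$ and $r\ge1$. Deciding whether a graph on $m$ vertices has a clique of size $k+3r$ reduces, in time $m^{2r+4+o(1)}$, to one instance of the gap problem with*
$$L=2r+4,\qquad N=O(m^{k+1}),\qquad M=O(m^{r+2}).$$

*Proof.* See Section 6. ∎

**Remark 2.** Suppose that for some $a$ and some $2\le b<\omega$ the gap problem can be solved in time $O(N^aM^b)$ for each fixed $L$. Part (b) with $k=0$ then detects cliques of size $3r$ in time $m^{a+b(r+2)+o(1)}$. For large $r$ this beats the exponent $\omega r$ of [14] by a constant factor, contrary to the clique hypothesis of [1].

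Similarly, time $O((NM^3)^{1-\varepsilon})$ with $\varepsilon\le1/3$ gives the exponent $(1-\varepsilon)(k+3r+7)+o(1)$, against $k+3r$ for exhaustive search. The reduction uses no fast matrix multiplication. Under the (informal) combinatorial version of the clique hypothesis, the product $NM^3$ of [21] is therefore essentially optimal for combinatorial methods.

## 4 Some special cases

The two cases below settle the need for linear time for every fixed choice of job sizes. We assume $N\ge2$.

### 4.1 All job types have the same exponential distribution

Let $\mu$ be the common rate. The balance equations are $v_0D_0+\mu v_1=0$,
$$v_{c-1}D_*+v_c(D_0-\mu I)+\mu v_{c+1}=0\qquad(0<c<N),$$
and $v_{N-1}D_*+v_N(D-\mu I)=0$. Hence the triple $(v_{c-1},v_c,v_0+\cdots+v_c)$ is advanced by one fixed matrix of size $3M$. Repeated squaring expresses the last triple in terms of $v_0$. The last balance equation and the normalization then determine $v_0$. As expected for a QBD chain, **$O(M^{\omega+\varepsilon}\log N)$ operations suffice**.

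### 4.2 All other job sizes, with two arrival phases

**Theorem 3.** *Fix PH job size distributions that are not all equal to one exponential distribution. Then every exact algorithm needs at least $N$ arithmetic operations, even if it only handles $M=2$ and load one.*

*Proof.* Some mixture of the distributions, with weights $p_\ell$, is not exponential. The function $h=\sum_\ell p_\ell h_\ell$ then has degree $k\ge2$, and $m=h(0)$ is the mean job size. For $\lambda>1/m$ take
$$D=\begin{bmatrix}1-\lambda m&\lambda m-1\\1&-1\end{bmatrix},\qquad D_\ell=p_\ell\begin{bmatrix}\lambda&0\\0&0\end{bmatrix}.$$
The load is one. The second row of $R_n$ is zero, so we may write
$$Q_n=\begin{bmatrix}1-x_n&x_n-1\\1&-1\end{bmatrix},\qquad h(-Q_n)=mI+\frac{m-h(x_n)}{x_n}\,Q_n .$$
With $g(x)=m+(x-1)h(x)$, recursion (1) becomes
$$x_0=\lambda m,\qquad x_{n+1}=\lambda g(x_n),\qquad (R_n)_{11}=x_{n+1}/x_n .$$
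The first entry of $v_c$ is thus proportional to $1/x_{N-c}$, and
$$1/P=\sum_{n=0}^N x_0/x_n .$$

The function $g$ has degree $k$, with $g(0)=0$, $g'(0)=m-h'(0)>0$ and $g(\infty)=m+1$. Consequently it has a zero $x^*\in\mathbb C\setminus\{0\}$.

View $x_n$ as a rational function of $\lambda$. By induction it vanishes at $0$ and has a simple pole at $\infty$. So $g(x_n)$ has no pole at $0$ or $\infty$, and counting poles gives $\deg x_{n+1}=k\deg x_n+1$. The equation $x_{N-1}(\lambda)=x^*$ therefore has at least $2^N-1$ solutions, counted with multiplicity, all in $\mathbb C\setminus\{0\}$.

At each solution, $x_N$ vanishes with at least that multiplicity. None of $x_0,\ldots,x_{N-1}$ vanishes there, as a zero would propagate to $x_{N-1}$. Hence $1/P$ has at least $2^N-1$ poles, and $\deg P\ge 2^N-1$.

Some branch of the algorithm is followed for infinitely many $\lambda$, and this branch computes the rational function $P$. Its inputs have degree at most one, and an operation at most doubles the largest degree. At least $N$ operations are needed. ∎

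## 5 Proof of Theorem 1

A straight-line program is a sequence of arithmetic operations without branching. Its *cost* is the number of multiplications and divisions, where multiplications by complex constants are free. In particular, affine substitutions do not increase the cost.

The arrival processes with all rates positive form an open subset of $\mathcal V$. An exact algorithm has finitely many branches, so one of them is followed on a set of positive measure. That branch is a straight-line program for the rational function (2). Let $s$ be its cost. An identity between rational functions remains valid for complex arguments, so **we may run this program on matrices that are not rate matrices**.

### 5.1 Two hard polynomials

We use the following published results, all of which can be found in [8].

* **Baur and Strassen [5].** If a rational function can be computed at cost $s$, then all its first partial derivatives can be computed together at cost $3s$.
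* **The degree bound [18].** If a rational map $G$ from $\mathbb C^K$ to $\mathbb C^K$ can be computed at cost $s$, then $G(z)=y$ has at most $2^s$ solutions at which $G$ is regular with a nonsingular Jacobian.
* **Bini [7].** If the product of two $W\times W$ matrices is a limit of bilinear maps of rank at most $\rho$, then $\rho\ge W^\omega$.

Let $\mathcal B_s$ be the closure of the set of rational functions of $z\in\mathbb C^K$ of cost at most $s$, under convergence in measure on the unit ball. It is closed under almost everywhere limits, and under adding or multiplying by a constant. The next lemma states that two classical lower bounds survive this closure.

**Lemma 2.** *Let $f\in\mathcal B_s$.*

*(a) If $f=\psi(z_1)+\cdots+\psi(z_K)$ for a polynomial $\psi$ of degree $\Delta\ge2$, then $3s\ge K\log_2(\Delta-1)$.*

*(b) If $f=\operatorname{tr}(U_1U_2U_3)$ for three $W\times W$ matrices of distinct variables, then $6s\ge W^\omega$.*

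*Proof.* Choose $f_j$ of cost at most $s$ that converge to $f$ almost everywhere on the ball. Write $f_j=a_j/b_j$, with polynomials whose degrees are bounded in terms of $s$. Scale the coefficient vector of $(a_j,b_j)$ to unit length. Along a subsequence it converges to a pair $(a,b)\ne(0,0)$ with $a=fb$, so $b\ne0$. Hence $f_j\to f$ locally uniformly on $\{b\neq0\}$, together with all derivatives.

(a) For generic $y$, the system $\nabla f(z)=y$ has $(\Delta-1)^K$ solutions. All are nonsingular and lie outside the hypersurface $\{b=0\}$. They persist when $f$ is replaced by $f_j$ with $j$ large. The first two results above give $(\Delta-1)^K\le2^{3s}$.

(b) Compute the derivatives of $f_j$ with respect to the entries of $U_3$ at cost $3s$. Following [19], expand all intermediate results around a point where $b\neq0$ and where none of these countably many programs divides by zero. Each multiplication or division adds at most one product of two linear forms to the span of the quadratic terms. The terms that are bilinear in $U_1$ and $U_2$ therefore define a bilinear map of rank at most $6s$. As $j\to\infty$, these maps converge to $(U_1,U_2)\mapsto U_1U_2$. Now apply Bini's theorem. ∎

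### 5.2 The loss probability runs matrix loops

A *matrix loop* of width $W$ and period $\tau$ has four registers $U_1,\ldots,U_4$, each a $W\times W$ matrix. Their initial entries are affine functions of $z$. The body of the loop consists of $\tau-1$ instructions of the form
$$U_i\leftarrow \alpha U_i+A\,U_j\,Z, \tag{3}$$
where $\alpha\in\{0,1\}$, $A$ is a constant matrix, and $Z$ is a constant matrix or a register. Let $\sigma_j(z)$ be the sum of the entries of $U_1$ after $j$ passes through the body.

**Lemma 3.** *For every matrix loop with $11\tau W\le M$,*
$$\sum_{1\le j<N/\tau}(N-j\tau)\,\sigma_j\ \in\ \mathcal B_s .$$

*Proof.* Say that (2) is *defined* at a complex point of $\mathcal V$ if $\theta D=0$ and $\theta e=1$ determine $\theta$, all inverses exist, and $\theta d\neq0$. This is a Zariski open condition.

Suppose $z\mapsto p(z)$ is affine and (2) is defined at some $p(z)$. Then $P(p(z))\in\mathcal B_s$. Indeed, for generic $p'$ the program computes $P(p(z)+p')$ without dividing by the zero function, and we may let $p'\to0$.

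Formula (2) is unaffected by a change of basis. We choose one in which $e$ becomes the first unit vector $e_1$.

*Step 1: two exponential types give a quadratic recursion.* Let $B,A_0,A_1$ be $M\times M$ matrices that are affine in $z$, where the first row and column of $B$ are zero. For $\delta\ne0$ put
$$D=\delta B+\delta^2(I-e_1e_1^T),$$
$$D_1=\frac{\mu_1\mu_2}{\mu_2-\mu_1}\Bigl(A_0+\frac{\mu_1}{\delta}A_1\Bigr),\qquad D_2=\frac{\mu_1\mu_2}{\mu_1-\mu_2}\Bigl(A_0+\frac{\mu_2}{\delta}A_1\Bigr),$$
and $D_0=D-D_1-D_2$. For fixed $z$ and small $\delta$ we have $\theta=e_1^T$. Moreover $d=-\mu_1\mu_2A_1e_1/\delta$. Write $Q_n=\delta X_n$. Since $h_\ell(-Q)=(\mu_\ell I-Q)^{-1}$, partial fractions give
$$R_n=(A_0+A_1X_n)(I-\delta X_n/\mu_1)^{-1}(I-\delta X_n/\mu_2)^{-1}.$$
As $\delta\to0$, recursion (1) turns into
$$X_0=B,\qquad R_n=A_0+A_1X_n,\qquad X_{n+1}=B+R_nX_n. \tag{4}$$
From now on $\Sigma_N$ and $\Pi_N$ are formed from the matrices $R_n$ in (4). We conclude that
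$$\frac{e_1^T\Sigma_N^{-1}\Pi_NA_1e_1}{e_1^TA_1e_1}\in\mathcal B_s, \tag{5}$$
provided that neither $\det\Sigma_N$ nor the denominator vanishes identically in $z$.

*Step 2: a normal form for the loop.* In (4) the constants multiply from the left only, and they do not depend on $n$. We first bring the loop into a form with the first of these properties.

Put $w=W+1$ and $g=(0,\ldots,0,1)\in\mathbb C^{1\times w}$. The state of the loop is stored in a matrix $Y_n$ with $w$ columns and $5W+2$ rows. These rows consist of an *output row*, a $w\times w$ *token*, and the four blocks $[U_i,0]$. Initially the output row is zero and the token is $I$. The state evolves by
$$Y_{n+1}=\lambda\,(E_nY_n+F_nY_nC_nY_n). \tag{6}$$
Here $\lambda$ is a scalar, to be thought of as $1$. The constant matrices $E_n,F_n,C_n$ depend only on $n \bmod \tau$ and are chosen as follows.

* Steps $0,\ldots,\tau-2$ carry out the instructions (3). If $Z$ is a register, $C_n$ selects its block and appends a zero row. If $Z$ is constant, $C_n$ selects the token and multiplies it by $\operatorname{diag}(Z,0)$. In both cases $C_nY_n=\operatorname{diag}(Z,0)$ when $\lambda=1$. The matrix $F_n$ places $A[U_j,0]$ in block $i$ and zeros elsewhere. The matrix $E_n$ multiplies block $i$ by $\alpha$, clears the output row, and keeps the rest.
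* In step $\tau-1$, the matrix $C_n$ selects the token and multiplies it by $\left[\begin{smallmatrix}0&\mathbf 1\\0&0\end{smallmatrix}\right]$, where $\mathbf 1$ is a column of $W$ ones. The matrix $F_n$ places $\mathbf 1^T[U_1,0]$ in the output row and zeros elsewhere. The matrix $E_n$ clears the output row and keeps the rest.

In every step $gC_n=0$. For every $\lambda$ the token equals $\lambda^nI$, so the output row of $Y_n$ has the form $\xi_ng$, with $\xi_n$ a polynomial in $z$ and $\lambda$. For $\lambda=1$ we have $\xi_{j\tau}=\sigma_j$ for $j\ge1$, and all other $\xi_n$ vanish.

*Step 3: removing the dependence on $n$.* We use $\tau$ copies of the state, of which only one is nonzero at any time. Let $\hat Y_n$ be the column of $\tau$ blocks that has $Y_n$ in block $n\bmod\tau$ and zeros elsewhere. Let $\hat E$ and $\hat F$ have $E_j$ and $F_j$, respectively, in block $(j+1\bmod\tau,\,j)$ for each $j$, and zeros elsewhere. Let $O$ be the matrix with two rows whose first row adds up the output rows of all copies and whose second row is zero.

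Split the coordinates into three groups of sizes $2$, $w$ and $\tau(5W+2)$. Their total is at most $11\tau W\le M$, and any remaining coordinates are padded with zeros. Define
$$T_n=\begin{bmatrix}0\\ I_w\\ \hat Y_n\end{bmatrix},\qquad C=\bigl[\,0\ \ g^T\ \big|\ 0\ \big|\ C_0\ \cdots\ C_{\tau-1}\bigr],\qquad B=T_0C,$$
$$A_0=\begin{bmatrix}I_2&0&0\\0&0&0\\0&-\hat Y_0&\lambda\hat E\end{bmatrix},\qquad A_1=\begin{bmatrix}\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]&0&O\\0&0&0\\0&0&\lambda\hat F\end{bmatrix}.$$
The matrices $B,A_0,A_1$ are affine in $z$, and the first row and column of $B$ are zero. We have $CT_n=C_nY_n$, $gC=e_2^T$ and $A_1e_1=e_1+e_2$.

We claim that $X_n=T_nC$ for all $n$. This holds for $n=0$. If it holds for $n$, then (4) gives
$$X_{n+1}=\bigl(T_0+A_0T_n+A_1T_n\,C_nY_n\bigr)\,C .$$
Consider the bracket group by group. The first two rows of $A_1T_n$ are $\xi_ng$ and $0$, so the first group vanishes because $gC_n=0$. The second group equals $I_w$. In the third group the terms $\hat Y_0$ and $-\hat Y_0$ cancel, and what remains is $\hat Y_{n+1}$ by (6). The bracket is therefore $T_{n+1}$, as claimed.

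*Step 4: reading the output.* The first two rows of $R_n=A_0+A_1T_nC$ are $e_1^T+\xi_ne_2^T$ and $e_2^T$. So $\Pi_N$ and $\Sigma_N$ are block lower triangular, with leading blocks
$$\begin{bmatrix}1&\sum_{n<N}\xi_n\\0&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}N+1&\sum_{n<N}(n+1)\xi_n\\0&N+1\end{bmatrix}.$$
For $\lambda=0$ the other diagonal block of $R_n$ is strictly lower triangular, so $\det\Sigma_N=(N+1)^2$. Hence $\det\Sigma_N$ is a nonzero polynomial in $z$ for all but finitely many $\lambda$. For these $\lambda$, (5) reads
$$\frac1{N+1}+\frac1{(N+1)^2}\sum_{n<N}(N-n)\,\xi_n\ \in\ \mathcal B_s .$$
Letting $\lambda\to1$ completes the proof. ∎

### 5.3 Two loops

Let $W=q^t$ with $q$ fixed, and regard $W\times W$ matrices as elements of $(\mathbb C^{q\times q})^{\otimes t}$. Every linear map $\varphi$ on $\mathbb C^{q\times q}$ is a sum of $q^4$ maps of the form $U\mapsto AUZ$. The same is then true of the map that applies $\varphi$ to a single tensor factor. With $U_4$ as an accumulator, we can thus **apply $\varphi^{\otimes t}$ to a register using $t(q^4+1)$ instructions**.

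Both loops below have period $\tau=\Theta(t)$. For each of them we take the largest $t$ with $11\tau W\le M$, so that $\tau=\Theta(\log M)$ and $W=\Theta(M/\log M)$. We choose $c'$ so that $N\ge4\tau$.

*Many independent squarings.* By Behrend's theorem [6], there is a set $\mathcal A\subseteq\{1,\ldots,p\}$ of size $p^{1-o(1)}$ in which $a+a'=2a''$ forces $a=a'=a''$. As in [16], put $q=3p$ and
$$\Gamma=\{(x,x+2a):1\le x\le p,\ a\in\mathcal A\}.$$
Fix $p$ so large that $|\Gamma|\ge q^{2-\varepsilon/2}$.

Define three linear maps on $\mathbb C^{q\times q}$, each of which discards the entries outside $\Gamma$. The entry at $(x,x+2a)\in\Gamma$ is moved to $(x,x+a)$ by $\varphi_1$, is moved to $(x+a,x+2a)$ by $\varphi_2$, and is left in place by $\varphi_3$.

Let $U$ and $U'$ be the matrix units at positions $(x,x+2a)$ and $(x',x'+2a')$ of $\Gamma$. The product $\varphi_1(U)\varphi_2(U')$ vanishes unless $x+a=x'+a'$, in which case it is the matrix unit at $(x,x+a+a')$. This position belongs to $\Gamma$ only if $a=a'$, and then $x=x'$. So $\varphi_3(\varphi_1(U)\varphi_2(U'))$ equals $U$ if $U=U'$ and is zero otherwise. Taking tensor powers shows that
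$$U\mapsto\varphi_3^{\otimes t}\bigl(\varphi_1^{\otimes t}(U)\,\varphi_2^{\otimes t}(U)\bigr)$$
squares every entry of a matrix supported on $\Gamma^t$.

Let the body of the loop apply this map to $U_1$, using $U_2$ for the second factor. Initially $U_1$ holds $K=|\Gamma|^t\ge W^{2-\varepsilon/2}$ distinct variables in the positions $\Gamma^t$, and zeros elsewhere. Lemma 3 shows that $\sum_{i}\psi(z_i)\in\mathcal B_s$ for
$$\psi(x)=\sum_{j=1}^{J}(N-j\tau)\,x^{2^j},\qquad J=\lceil N/\tau\rceil-1 .$$
By Lemma 2(a),
$$s\ \ge\ \frac{K(J-1)}3\ \ge\ \frac{KN}{6\tau}\ =\ \Omega(NM^{2-\varepsilon}).$$

*A trace.* Now take $q=2$ and let $\varphi$ discard the off-diagonal entries. Fill $U_1,U_2,U_3$ with distinct variables. The body replaces $U_1$ by $\varphi^{\otimes t}(U_1U_2U_3)$ and then sets $U_2$ to zero. Thus $\sigma_1=\operatorname{tr}(U_1U_2U_3)$ and $\sigma_j=0$ for $j\ge2$. Lemmas 3 and 2(b) give
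$$s\ \ge\ W^\omega/6\ =\ \Omega\bigl((M/\log M)^\omega\bigr).$$
The two bounds together prove Theorem 1. ∎

## 6 Proof of Theorem 2

An approximation algorithm need not respect algebraic identities, so in this section all rates are nonnegative. We let the arrival process issue instructions to the stack. It learns nothing about their outcome, but a failed check leaves the buffer full and thereby disables the instructions that follow.

### 6.1 Scripts

A *script* is an irreducible discrete-time Markov chain. Each of its states, called a line, carries one of two instructions for a stack of capacity $N$.

* $\mathrm{offer}(\ell)$, for $1\le\ell\le L$, pushes a type-$\ell$ job. The job is lost if the stack is full.
* $\mathrm{wait}(\ell)$, for $0\le\ell\le L$, pops jobs as long as the top job has type at most $\ell$.

A designated start line carries $\mathrm{wait}(L)$, which empties the stack. The visits to this line divide time into cycles, and we assume that each cycle contains an offer. Let $P^*$ be the mean number of losses per cycle divided by the mean number of offers per cycle. Let $H$ bound, from any line, the mean number of instructions until the next visit to the start line.

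**Lemma 4.** *For every $\kappa\ge2$ there is a queue with one arrival phase per line and exponential job sizes, whose load is at most $H/\kappa$ and for which $|P-P^*|\le 2H^2(N+1)/\kappa$.*

*Proof.* Let the phase follow the script. A line $\mathrm{wait}(\ell)$ lasts for an exponential time with rate $\kappa^{-2\ell}$. A line $\mathrm{offer}(\ell)$ lasts for an exponential time with rate $1$ and ends with a type-$\ell$ arrival. Set $\mu_\ell=\kappa^{1-2\ell}$. On average a cycle brings at most $H\kappa^{2L-1}$ work and lasts at least $\kappa^{2L}$, which bounds the load.

During $\mathrm{wait}(\ell)$, a job in service of type at most $\ell$ outlasts the line with probability at most $1/\kappa$. A job of larger type finishes before the line ends with probability at most $1/\kappa$. An offer line behaves like $\mathrm{wait}(0)$ followed by an arrival. Hence, given the sequence of lines and the past, the queue deviates from an instruction with probability at most $(N+1)/\kappa$.

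Let $J$ be the number of instructions in a cycle. Whatever the initial content of the queue, the mean numbers of losses in the queue and in the script differ by at most $E[J^2](N+1)/\kappa$ in that cycle. By the Markov property,
$$E[J^2]\le 2E\sum_{i<J}(J-i)\le 2H\,E[J]\le2H^2 .$$
Dividing by the mean number of offers, which is at least one, gives the claim. ∎

### 6.2 Checking the number of free places

Let $L=2r+4$ with $r\geq0$ fixed. The construct $\mathrm{repeat}_K$ executes its body, then exits with probability $1/K$ and otherwise starts over. For a large $K_0$, define
$$\mathrm{fill}(\ell_1,\ldots,\ell_q)=\mathrm{repeat}_{K_0}\{\mathrm{offer}(\ell_1);\ldots;\mathrm{offer}(\ell_q)\}.$$
A fill is *short* if it makes fewer than $N$ rounds, which has probability at most $N/K_0$. In this subsection we assume that no fill is short, so every fill leaves the stack full.

Call the stack *open* if it has a free place and its top job, if any, has type at least $3$. Call it *jammed* if it is full and its top job has type at least $L-1$. A jammed stack is unaffected by offers and by $\mathrm{wait}(\ell)$ with $\ell\le L-2$.

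For a set $A$ of residues modulo $q$, let $\ell_i=2$ if $i\bmod q\in A$ and $\ell_i=1$ otherwise. Define
$$\mathrm{check}(q,A)=\mathrm{fill}(\ell_1,\ldots,\ell_q);\ \mathrm{wait}(1);\ \mathrm{fill}(L-1);\ \mathrm{wait}(2).$$
**Applied to an open stack with $n$ free places, this restores the stack if $n\bmod q\in A$ and jams it otherwise.** Indeed, after the first fill the top job has type $2$ exactly when $n\bmod q\in A$. In that case the next two steps change nothing, and $\mathrm{wait}(2)$ removes the $n$ added jobs. Otherwise $\mathrm{wait}(1)$ frees at least one place, and the second fill jams the stack. In neither case is an original job removed.

### 6.3 From verifiers to queues

Let $m\geq2$. A *verifier* is a directed acyclic graph with one source and one sink, both unlabelled, in which every vertex lies on a path between them. Other vertices may carry a label $\mathrm{test}(q,A)$, $\mathrm{write}(u)$ or $\mathrm{read}(u)$, where $u\in\{1,\ldots,m\}$ is a digit. We require that the number of writes minus reads, called the depth, is the same on all paths from the source to a given vertex. It must lie between $0$ and $r$ and be $0$ at the sink.

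A path from source to sink *accepts* an integer $y$ if two conditions hold. Each $\mathrm{test}(q,A)$ on it has $y\bmod q\in A$, and each $\mathrm{read}(u)$ finds $u$ as the most recently written unread digit. The *size* $S$ of the verifier is its number of vertices plus the sum of its moduli. Let $X$ be a common multiple of the moduli.

**Lemma 5.** *Consider verifiers in which every path has a bounded number of branching vertices. From such a verifier one can construct an instance of the gap problem with $L=2r+4$, $N=O(mX)$ and $M=O(mS)$, in which $P\ge0.99$ if and only if some path accepts some integer. The construction takes $O(m^2S^2)$ operations on integers of $O(\log(mSX))$ bits.*

*Proof.* Put $t_i=L-2i$, so that $4\le t_i\le L-2$ for $1\le i\le r$. We translate the vertices into $O(mS)$ lines in total.

* An unlabelled vertex becomes $\mathrm{wait}(0)$.
* A $\mathrm{write}(u)$ that raises the depth to $i$ becomes $u$ offers of type $t_i$, followed by $m-u$ offers of type $t_i-1$.
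* A $\mathrm{read}(u)$ that lowers the depth from $i$ becomes $\mathrm{wait}(t_i-1);\ \mathrm{check}(m,\{-u\});\ \mathrm{wait}(t_i)$.
* A $\mathrm{test}(q,A)$ at depth $i$ becomes $\mathrm{check}(mq,\{m(a-i):a\in A\})$.

A *trial* walks from the source to the sink, choosing outgoing edges uniformly, and then executes $\mathrm{fill}(L);\ \mathrm{wait}(L-1)$.

Suppose that a trial has no short fill and starts with only type-$L$ jobs and $my$ free places, where $y>r$. Until a check fails, the stack at depth $i$ consists of its initial content and $i$ blocks of $m$ jobs. It is open and has $m(y-i)$ free places, so a test succeeds exactly when $y\bmod q\in A$.

If the top block encodes $u'$, then $\mathrm{wait}(t_i-1)$ leaves $m(y-i+1)-u'$ free places. So $\mathrm{read}(u)$ succeeds exactly when $u=u'$. It then removes the rest of this block and nothing else, because all lower jobs have type above $t_i$.

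After a failed check the stack remains jammed until the final $\mathrm{wait}(L-1)$, which restores the initial content. Consequently, **a trial fills the stack with type-$L$ jobs if its path accepts $y$, and leaves it unchanged otherwise**. A stack full of type-$L$ jobs stays that way until the next cycle.

The complete script cycles through three steps:

1. $\mathrm{wait}(L)$;
2. $\mathrm{repeat}_{K_1}\{\,\mathrm{repeat}_{K_2}\{\text{trial}\};\ m\text{ times }\mathrm{offer}(L)\,\}$;
3. $\mathrm{repeat}_{K_3}\{\,\mathrm{offer}(1);\ \mathrm{wait}(1)\,\}$.

Let $\eta=1/600$, and let $\pi=S^{-O(1)}$ be a lower bound on the probability of each path, with $1/\pi$ an integer. Set
$$K_1=\frac X\eta,\qquad K_2=\frac1{\eta\pi},\qquad N=m\Bigl(\frac{K_1}\eta+r+1\Bigr),\qquad K_0=\frac{NK_1K_2(2S+1)}\eta .$$
Until a trial accepts, the successive outer rounds of step 2 examine $y=N/m,\ N/m-1,\ldots$. Acceptance depends only on $y\bmod X$, and $y>r$ during the first $K_1/\eta$ rounds. Each of the following events has probability at most $\eta$.

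* There are fewer than $X$ outer rounds.
* There are more than $K_1/\eta$ outer rounds. Here we use Markov's inequality.
* Some fill is short. Here we use that the mean number of fills is at most $K_1K_2(2S+1)$.
* In the first round whose value of $y$ has an accepting path, no trial follows such a path. This has probability at most $\sum_{j\ge1}(1-\pi)^j/K_2\le\eta$.

Outside these events, the stack is full after step 2 if and only if some path accepts some integer. The probability $\phi$ that it is full is therefore at least $1-4\eta$ in that case, and at most $4\eta$ otherwise.

After step 2 the stack always contains type-$L$ jobs only. So all offers of step 3 are lost if it is full, and none are lost otherwise. Let the integer $H_0=O(K_0K_1K_2mS)$ bound the mean number of instructions from any line of steps 1 and 2 until step 3, and put $K_3=H_0/\eta$. Then
$$P^*=\frac{K_3\phi+a}{K_3+b}\quad\text{for some }0\le a\le b\le H_0,$$
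and hence $|P^*-\phi|\le\eta$.

Apply Lemma 4 with $H=H_0+2K_3+2$ and $\kappa=2H^2(N+1)/\eta$. The load is at most $\eta$ and the total error is at most $6\eta=0.01$. As $L$ is fixed, all rates are ratios of integers that are polynomially bounded in $mSX$. ∎

### 6.4 The two reductions

For fixed $k$, Bertrand's postulate provides distinct primes $q_1,\ldots,q_k$ in $(m,2^km]$. Put $X=q_1\cdots q_k=O(m^k)$ and $x_i=y\bmod q_i$. By the Chinese remainder theorem, $(x_1,\ldots,x_k)$ runs through all combinations of residues. In both reductions Lemma 5 gives $N=O(m^{k+1})$.

*Part (a).* Add dummy variables so that $k$ divides $n$. Split the variables into $k$ blocks of equal size and set $m=2^{n/k}$. The lowest $n/k$ bits of $x_i$ assign values to block $i$.

Take $r=0$ and let the verifier be a single path with one test per clause. The truth of a clause depends on $y$ modulo a product of at most $w$ of the primes. There are $O(n^w)=O(m)$ distinct clauses, so $S=O(m^{w+1})$ and $M=O(m^{w+2})$.

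We may assume $b\ge2$. The total running time is then
$$m^{(k+1)(1-\varepsilon)+b(w+2)+o(1)} .$$
If $k$ is large in terms of $w$, $b$ and $\varepsilon$, this is $O(m^{k(1-\varepsilon/2)})=O(2^{(1-\varepsilon/2)n})$.

*Part (b).* Number the vertices of the graph $1,\ldots,m$. The verifier first tests, for all $i<j$, that $x_i$ and $x_j$ are adjacent vertices. It continues with four layers. Each layer has one chain for every ordered $r$-clique $u=(u_1,\ldots,u_r)$, and every chain starts with an unlabelled vertex.

* In layers 1, 2 and 3, the chain of $u$ tests that each $x_i$ is a vertex adjacent to all members of $u$.
* In layer 1 it also writes $u_1,\ldots,u_r$.
* In layer 4 it reads $u_r,\ldots,u_1$.

The initial tests lead to every chain of layer 1, and every chain of layer 4 leads to the sink. The chain of $u$ leads to the chain of $u'$ in the next layer if every member of $u$ is adjacent to every member of $u'$. We delete all vertices that lie on no path from source to sink. If nothing remains, the graph has no clique of the required size.

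A path accepts $y$ exactly when it visits cliques $u,u',u'',u$ that form a clique of size $k+3r$ together with $x_1,\ldots,x_k$. Each path branches at most four times, and $S=O(m^{r+1})$. Lemma 5 gives $M=O(m^{r+2})$ and the stated construction time. ∎

## 7 Conclusions and future work

For the exact loss probability of the MMAP[L]/PH[L]/1/N/LCFS queue, we have determined how far the exponents of $N$ and $M$ in the colored MMFQ algorithm can be lowered. The linear dependence on $N$ is necessary unless all jobs share one exponential distribution. The exponent of $M$ can be reduced from $3$ to $\omega$ and no further, already for two exponential job types. The lower bounds carry over to the queue with type-dependent thresholds of [21], which contains ours as a special case.

Two questions remain open. If $\omega>2$, there is a gap between $NM^{2}$ and $NM^{\omega}$ when $N$ is large compared with $M$. Further, our bounds for approximation are conditional and use at least four job types with widely separated means. We do not know whether, for two exponential types with fixed means, the loss probability can be approximated within a fixed additive error in time polynomial in $\log N$ and the length of the input.
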